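# How Many Calls Does a Shift Report Cost? Metric Entropy Determines the Worst-Case Query Complexity of Linear API Assessments up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a machine learning (ML) API pay for every call they make to learn how the API has changed. Chen, Cai, Zaharia and Zou studied this cost for the confusion matrix in Frobenius norm, and left other measures of change open. We determine the worst-case cost, up to logarithmic factors, for every report that is linear in bounded per-example scores and every norm on its error.

Let $H(u)$ be the metric entropy of the set of possible reports at precision $u$, and let $\kappa=\sup_{u\ge\varepsilon}(u/\varepsilon)^2H(u)$. Suppose each call returns an independent sample from a chosen data partition. Then any adaptive algorithm needs $\kappa/2$ calls to reach expected error $\varepsilon/32$. A non-adaptive algorithm reaches error $O(\varepsilon\log^3(2+\kappa))$ with $O(\kappa\log^8(2+\kappa))$ calls. The constants are universal, so they do not depend on the size of the dataset or of the report.

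A similar formula holds for deterministic APIs on finite datasets. Thus, when scores are constrained only by their range, adaptivity gains at most polylogarithmic factors in worst-case error and cost. We also construct a report for which it gains an unbounded factor. Our bounds count API calls, not computation.

## 1 Introduction

A commercial ML API can be updated without notice. Chen, Cai, Zaharia and Zou [1] documented such updates and asked how to measure their effect with few paid calls. Their algorithm, MASA, partitions a labeled dataset and learns how many calls each partition should receive. It approaches the best allocation for estimating the confusion matrix in Frobenius norm.

That loss is a sum of one variance term per partition, which gives the best allocation a closed form. Many useful reports have no such decomposition. An auditor may want the change in accuracy on thousands of overlapping subgroups, with a guarantee for the worst one. A speech or OCR user may want the change in a per-example quality score under every plausible customer population. Chen et al. point to measures beyond the confusion matrix as the main limitation of their work. For such measures, the number of calls, their placement and the value of adaptivity all have to be determined afresh.

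We answer these three questions for all linear reports, in the worst case and up to logarithmic factors. If writing the report down to precision $u$ takes $H(u)$ nats, then measuring it to precision $\varepsilon$ takes about

$$\kappa(\varepsilon)=\sup_{u\ge\varepsilon}\,(u/\varepsilon)^2H(u)$$

calls. The lower bound is a standard use of Fano's inequality. The difficulty is the upper bound, because a covering number says nothing about which data to query.

**Contributions.**

1. We prove this formula for every linear report of bounded scores and every norm (Theorem 3). We give a version for deterministic APIs (Theorem 4). The losses are polylogarithmic in the complexity itself and independent of dimension.
2. We show that a bound on the entropy of a report implies the existence of good sampling weights (Lemma 2). These weights give a non-adaptive algorithm, CASA.
3. We bound the worst-case value of adaptivity in this setting. It is at most polylogarithmic (Corollary 5). For deterministic APIs and $N$ calls, it can be a factor of order $\log N/\log\log N$ in the error (Theorem 7).

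**Related Work.**

**Assessing models with few queries:** Adaptive stratified and importance sampling reduce the variance of a mean or a confusion matrix [1–4]. These works seek instance-dependent savings for a given statistic. Eyuboglu et al. [5] motivate slice-level reports of model updates. We study the worst-case cost of an arbitrary linear report.

**Entropy and minimax rates:** Entropy determines minimax rates when the loss matches the information distance of the model [6, 7]. Moduli of continuity do so for scalar linear functionals [8]. Here the loss is unrelated to the information distance, and the sampling design must also be chosen. The general interactive theory of [9] leaves polynomial gaps. Entropy bounds of a similar shape occur in private query release [10] and outcome indistinguishability [11], where the sampling distribution is given.

**Adaptivity for linear problems:** Novak [12] asked whether adaptivity helps randomized algorithms for linear problems. Heinrich [13] proved polynomial gains from adaptive point evaluations on mixed-norm balls. Our results bound the gain for every linear operator on the unit ball of $\ell_\infty^n$. We know of no earlier bound of this generality that is tight up to logarithms.

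**Change of density:** Lewis weights give near-optimal sampling for subspaces of $\ell_1$ [14, 15]. Lemma 2 plays this role for symmetric convex sets, with entropy replacing dimension. We avoid duality of entropy, whose general form carries dimension-dependent logarithms [16] and whose dimension-free form has been reported false [17]. We use Dudley's chaining, Yatracos's minimum-distance estimator, a Rosenthal-type disjointification, the Gale–Nikaido fixed-point argument, and mutual-information decoupling as in [18]. Lemma 9 adapts the usual optimality condition of rate–distortion theory.

## 2 The API Shift Problem

**Scores and calls.** The data are split into $n$ partitions. The current API has an unknown mean score $\mu_i\in[-1,1]$ on partition $i$. The score may encode correctness or any bounded quality measure. We consider two models.

- In the *sampled model*, a call to partition $i$ returns an independent $Y\in[-1,1]$ with mean $\mu_i$. This is the sampling model of [1]. It also covers randomized APIs.
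- In the *exact model*, each partition is one example and a call returns $\mu_i$.

**Reports.** A report is a linear map $A:\mathbb R^n\to E$, where $E$ is any real normed space. As in [1], the old report $A\mu^o$ is known. Estimating the shift $A\mu-A\mu^o$ is therefore the same as estimating $A\mu$. Binary confusion matrices, tables of subgroup accuracies and families of reweighted average scores all have this form, up to known constants.

**Cost.** The error of an algorithm with output $\hat z$ is the worst case, over APIs, of $\mathbb E\|\hat z-A\mu\|$. Let $N_{\rm ad}(\varepsilon)$ be the smallest call budget with which a randomized adaptive algorithm has error at most $\varepsilon$. Define $N_{\rm fix}(\varepsilon)$ in the same way for algorithms that choose all their calls before seeing any answer. A superscript "ex" marks the exact model.

Logarithms are natural, and $c,C>0$ denote universal constants.

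## 3 CASA: Covering-Based API Shift Assessment

### 3.1 Report Entropy

**Definition 1.** Let $H(u)$ be the logarithm of the smallest number of closed balls of radius $u$ in $E$ that cover $A[-1,1]^n$. The *entropy score* of the report is

$$\kappa(\varepsilon)=\sup_{u\ge\varepsilon}(u/\varepsilon)^2H(u).$$

For small $\varepsilon$, overall accuracy has $\kappa\asymp\varepsilon^{-2}$. The accuracies of $s$ disjoint subgroups in the maximum norm have $\kappa\asymp s\varepsilon^{-2}$. A report of radius one with $H(u)\asymp u^{-s}$ on $[\varepsilon,1/2]$ has $\kappa\asymp\varepsilon^{-\max(2,s)}$.

**Lemma 1.** *In the sampled model, $N_{\rm ad}(\varepsilon/32)\ge\kappa(\varepsilon)/2$, even if all answers are $\pm1$.*

### 3.2 Budget Allocation Problem

Let $K=\{A^*\zeta:\|\zeta\|_{E^*}\le1\}\subset\mathbb R^n$. This set is compact, convex and symmetric, and

$$\|Af\|=\max_{a\in K}\langle a,f\rangle .$$

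We must therefore estimate all the statistics $\langle a,\mu\rangle$, $a\in K$, from one sample. For weights $\pi>0$, define the norm

$$|a|_\pi=\min_{a=r+v}\Big\{\|r\|_1+\Big(\sum_i v_i^2/\pi_i\Big)^{1/2}\Big\}.$$

The first term bounds the bias caused by ignoring $r$. The second controls the noise in estimating $\langle v,\mu\rangle$ when calls are proportional to $\pi$. We want weights for which $K$ has small nets in this norm.

### 3.3 Entropy Score and Near-Optimal Allocation

Fix $\varepsilon$ and write $\kappa=\kappa(\varepsilon)$. If $\kappa=0$, error $\varepsilon$ needs no calls. Otherwise $\kappa\ge\log2$. Put

$$\Lambda=\max(\log\kappa,\Lambda_0),\qquad \delta=c_0/\Lambda^2,$$

where $c_0$ and $\Lambda_0$ are universal constants fixed in the proof. Rescale $A$ so that $\varepsilon=\delta$. Then

$$H(u)\le\kappa\delta^2/u^2\qquad(u\ge\delta).\tag{3.1}$$

**Lemma 2.** *There is a universal $C_1$ with the following property. Under (3.1), for each $m\in[1,e^{2\Lambda}]$ there are weights $\pi>0$ with $\sum_i\pi_i=m$ such that every set $P\subset 2K$ satisfying*

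$$|a|_\pi\le4\quad(a\in P),\qquad |a-a'|_\pi>2\quad(a\ne a'\in P)\tag{3.2}$$

*has $\log|P|\le C_1\Lambda^6\kappa/m$.*

The proof supposes that every choice of weights admits a large set $P$. A fixed-point argument then gives hard instances that are spread evenly over the dataset. Many independent instances can therefore be placed in one API. We show that they cannot cancel in the report, so their entropies add and contradict (3.1).

### 3.4 A Non-adaptive Sampling Algorithm

Let $\pi^j$ be the weights of Lemma 2 for $m=2^j$. Appendix A.4 derives sets $P_0,\dots,P_J\subset K$, with $J\le C\Lambda$ and $P_J=\{0\}$. Each $P_j$ is a $2$-net of $K$ in $|\cdot|_{\pi^j}$, and

$$\log|P_j|\le h_j:=C_2\Lambda^7\kappa\,2^{-j},\qquad h_j\ge1,\tag{3.3}$$

for a universal constant $C_2$.

**Algorithm 1 (CASA).**

1. Set $p=\sum_{j=1}^Jh_j\pi^j$. Scale $p$ up so that $N=\sum_ip_i$ is the next integer.
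2. Draw $I_1,\dots,I_N$ independently from $p/N$. Call the API on these partitions to obtain $Y_1,\dots,Y_N$.
3. For each $a=a_0\in P_0$, let $a_j$ be a nearest point of $P_j$ to $a_{j-1}$ in $|\cdot|_{\pi^j}$. Obtain $v^j(a)$ from $a_{j-1}-a_j$ by zeroing each entry $i$ of magnitude greater than $\pi^j_i$.
4. Let $\hat S(v)=\sum_tv_{I_t}Y_t/p_{I_t}$ and $T(a)=\sum_j\hat S(v^j(a))$.
5. Choose $\hat\mu\in[-1,1]^n$ to minimize $\max_{a\in P_0}|T(a)-\langle a,\hat\mu\rangle|$. Return the shift $A\hat\mu-A\mu^o$.

**Theorem 3.** *In the sampled model, for every $n$, every linear report $A$ and every $\varepsilon>0$, with $\kappa=\kappa(\varepsilon)$,*

$$N_{\rm ad}(\varepsilon/32)\ge\kappa/2,\qquad N_{\rm fix}\big(C\varepsilon\log^3(2+\kappa)\big)\le C\kappa\log^8(2+\kappa).$$

For a deterministic API, it may be cheaper to read some examples outright. This is the only correction needed. Let $\kappa_{-S}$ be the entropy score of $A$ restricted to the coordinates outside $S$.

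**Theorem 4.** *In the exact model, let $\kappa^{\rm ex}=\min_{S\subset[n]}\{|S|+\kappa_{-S}(\varepsilon)\}$. For every linear report and every $\varepsilon>0$,*

$$N^{\rm ex}_{\rm ad}(\varepsilon/96)\ge\kappa^{\rm ex}/3,\qquad N^{\rm ex}_{\rm fix}\big(C\varepsilon\log^3(2+\kappa^{\rm ex})\big)\le C\kappa^{\rm ex}\log^8(2+\kappa^{\rm ex}).$$

*The lower bound holds even for $\mu\in\{\pm1\}^n$.*

**Corollary 5.** *In either model, suppose an adaptive algorithm estimates a linear report with $N$ calls and worst-case error $\varepsilon$ over all scores in $[-1,1]^n$. Then a non-adaptive algorithm with $CN\log^8(2+N)$ calls has error $C\varepsilon\log^3(2+N)$.*

The next corollary covers multi-class reports. It also covers small shifts when each partition's rate of change has a known bound, which is analogous to knowing the uncertainty scores in [1].

**Corollary 6.**

*(a) Suppose calls return one of $L$ labels, and $A$ is linear in the $n\times L$ table of label probabilities. Let $\kappa^*$ be the largest entropy score at $\varepsilon$ among the maps $f\mapsto\frac12A(f\otimes(e_l-e_L))$, $l<L$. In the exact model, use $\kappa^{\rm ex}$ for these scores. Put $q=L$.*

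*(b) Alternatively, in the sampled model, suppose answers lie in $\{0,1\}$ and $\mu_i\le2^{-l(i)}$ for known $l(i)\in\{0,\dots,q-1\}$. Let $\kappa_l$ be the entropy score at $\varepsilon$ of $f\mapsto2^{-l-1}A(f\mathbf 1_{\{i:\,l(i)=l\}})$. Put $\kappa^*=\max_l2^l\kappa_l$.*

*In each case, error $\varepsilon/96$ requires $\kappa^*/3$ adaptive calls. Error $Cq\varepsilon\log^3(2+\kappa^*)$ is attained with $Cq\kappa^*\log^8(2+\kappa^*)$ non-adaptive calls.*

## 4 Case Study: A Report Where Adaptivity Helps

The logarithms in Theorem 4 and Corollary 5 cannot all be replaced by constants. A pilot round followed by reallocation, in the spirit of MASA, can beat every fixed design by an unbounded factor.

**Theorem 7.** *For every large integer $k$, there are a linear report and a budget $N$ with $\log N\asymp k\log k$ such that, in the exact model:*

- *a two-round algorithm with at most $N$ calls has error at most $8$;*
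- *every non-adaptive algorithm with at most $k^2N/6$ calls has error at least $k/2$.*

The report sums errors along the paths of a tree and takes the worst path. Each node can contribute substantially to only a few paths, and a cheap pilot round finds those paths.

## 5 Conclusion

Up to logarithmic factors, the worst-case number of calls needed for a linear report of bounded scores is determined by covering numbers of the possible reports. One round of importance sampling attains it.

The exponents $3$ and $8$ are probably not optimal. CASA relies on a fixed point and on exponentially large nets, and we give no efficient implementation. The multi-class bounds lose factors of $L$. Finally, our guarantees are worst-case. They are compatible with MASA's savings on favorable instances, and they do not cover constraints that couple partitions, under which adaptivity can help polynomially [13].

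## Appendix A: Proofs

**Outline.** Section A.1 collects the tools. Sections A.2 and A.3 prove Lemmas 1 and 2. The remaining sections prove the theorems and corollaries.

Sections A.1, A.3 and A.4 use the normalization (3.1). In Sections A.1 and A.3, the constants $c,C$ do not depend on $c_0\le1/10$ or on $\Lambda_0\ge1$. We fix $c_0$ first, then $C_1$, then $\Lambda_0$.

### A.1 Useful Lemmas

Let $g(s)=\min(s^2,|s|)$ and $\psi_\pi(a)=\sum_i\pi_i\,g(a_i/\pi_i)$. Then

$$|a|_\pi\le\psi_\pi(a)+\sqrt{\psi_\pi(a)},\qquad |a|_\pi\le4\ \Longrightarrow\ \psi_\pi(a)\le80.\tag{A.1}$$

For the first claim, split $a$ according to whether $|a_i|>\pi_i$. For the second, use $g(s+s')\le4g(s)+4g(s')$.

For finite random variables $X,Z$, let $X',Z'$ be independent with the same marginals. The Donsker–Varadhan inequality gives, for every function $\Phi$,

$$\mathbb E\,\Phi(X,Z)\le I(X;Z)+\log\mathbb E\,e^{\Phi(X',Z')}.\tag{A.2}$$

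By (3.1), $H(2\delta\sqrt\kappa)\le1/4<\log2$. One ball of that radius therefore covers the symmetric set $A[-1,1]^n$. Hence

$$\|a\|_1\le4\delta\sqrt\kappa\qquad(a\in2K).\tag{A.3}$$

The first lemma removes the dependence on $n$.

**Lemma 8.** *There are a probability vector $w>0$ and a number $\Gamma\in[1,C\kappa^3]$ such that $\sum_i(|a_i|-\Gamma w_i)_+\le5\delta$ for all $a\in2K$.*

*Proof.* Put $s=\lfloor2\kappa\rfloor+1$, $\Gamma_0=16s^2\kappa$ and $d=4\delta\sqrt\kappa$. It suffices to find $w\ge0$ that works with $\Gamma_0$. We can then average $w$ with the uniform vector and take $\Gamma=2\Gamma_0$.

Suppose no such $w$ exists. For each probability vector $w$, there is then an $a\in2K$ whose set $T=\{i:|a_i|>\Gamma_0w_i\}$ satisfies $\|a\mathbf 1_T\|_1>5\delta$. By (A.3), $w(T)\le d/\Gamma_0$.

There are finitely many sets $T$. The minimax theorem therefore gives a random pair $(a,T)$ with $a\in2K$, $\|a\mathbf 1_T\|_1>5\delta$, and $\Pr(i\in T)\le d/\Gamma_0$ for every $i$. For $s$ independent copies,

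$$\mathbb E\sum_{j\ne l}\|a^j\mathbf 1_{T_l}\|_1\le s^2d^2/\Gamma_0\le\delta .$$

Fix an outcome in which this sum is at most $\delta$. Let $f^j$ equal $\operatorname{sgn}(a^j)$ on $T_j\setminus\bigcup_{l\ne j}T_l$, and zero elsewhere. Then $\langle a^j,f^j\rangle>4\delta$ and $\sum_{l\ne j}|\langle a^j,f^l\rangle|\le\delta$.

The $2^s$ vectors $\sum_j\pm f^j$ lie in the cube. Since $a^j/2\in K$, their reports are more than $3\delta$ apart. Thus $H(\delta)\ge s\log2>\kappa$, contradicting (3.1). ∎

The second lemma finds, on any large set, a distribution whose features concentrate like independent Poisson counts.

**Lemma 9.** *Let $P$ be finite and let $\phi:P\to[0,\infty)^d$. Suppose $\phi^0>0$ and $R\ge1$ satisfy $\|\phi^0\|_1\le B$, $\|\phi(a)\|_1\le B$ and $\phi(a)\le R\phi^0$ for all $a$. For every $\beta>0$, there is a distribution $\rho$ on $P$ with $\max_a\rho(a)\le(eR)^{\beta B}/|P|$ such that, with $\nu=\mathbb E_\rho\phi$,*

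$$\log\mathbb E_\rho\,e^{\beta\langle t,\phi-\nu\rangle}\le\beta\sum_j\nu_jt_j^2\qquad(\|t\|_\infty\le1).$$

*Proof.* With the convention $0^0=1$, let $\nu\ge0$ maximize

$$\Psi(\nu)=\sum_{a\in P}\prod_j(\nu_j/\phi_j^0)^{\beta\phi_j(a)}e^{-\beta\nu_j}.$$

The maximum exists because $\Psi$ is continuous and vanishes at infinity. Let $\rho(a)$ be the summand indexed by $a$, divided by $\Psi(\nu)$. Comparing $\nu$ with $(\nu_je^{t_j})_j$ gives

$$\mathbb E_\rho\,e^{\beta\langle t,\phi\rangle}\le\exp\Big(\beta\sum_j\nu_j(e^{t_j}-1)\Big)\qquad(t\in\mathbb R^d).$$

Equality holds at $t=0$, so the gradients agree there and $\mathbb E_\rho\phi=\nu$. The stated bound follows from $e^t-1-t\le t^2$ for $|t|\le1$.

Finally, $\nu\le R\phi^0$, so each summand is at most $R^{\beta B}$. Also $\Psi(\nu)\ge\Psi(\phi^0)\ge|P|e^{-\beta B}$. ∎

### A.2 Proof of Lemma 1

Fix $u\ge\varepsilon$ with $H(u)>0$. Choose a maximal set of cube points whose reports are pairwise more than $u$ apart. Its size $M$ is at least $e^{H(u)}\ge2$. Multiply these points by $\eta=\varepsilon/u$, and let $\mu$ be uniform on the resulting set.

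Take an $N$-call algorithm with error at most $\varepsilon/32$. By Markov's inequality, the nearest report to its output identifies $\mu$ with probability at least $15/16$. Fano's inequality gives $I(\mu;\text{transcript})\ge\frac12\log M$.

A $\pm1$ answer with mean $\mu_i$ has divergence at most $\mu_i^2\le\eta^2$ from a fair sign. By the chain rule, $I(\mu;\text{transcript})\le N\eta^2$, however the calls are chosen. Hence $N\ge(u/\varepsilon)^2H(u)/2$. ∎

### A.3 Proof of Lemma 2

Take $w,\Gamma$ from Lemma 8, and let

$$\Pi=\Big\{\pi:\ \sum_i\pi_i=m,\ \pi\ge mw/2\Big\}.$$

Suppose that, for some $k>0$, every $\pi\in\Pi$ admits a set $P$ satisfying (3.2) with $\log|P|>k$. We show that $k<C_1\Lambda^6\kappa/m$, which proves the lemma.

**Step 1: a witness for each choice of weights.** Fix $\pi\in\Pi$ and its set $P$. For $a\in P$, let $\tilde a_i$ be $a_i$ clipped to $[-\Gamma w_i,\Gamma w_i]$. Then

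$$\|a-\tilde a\|_1\le5\delta,\qquad\psi_\pi(\tilde a)\le80,\qquad|\tilde a_i|\le2\Gamma\pi_i.$$

Distinct points satisfy $|\tilde a-\tilde a'|_\pi\ge2-10\delta\ge1$. By (A.1), $\psi_\pi(\tilde a-\tilde a')\ge1/3$.

Let $\gamma=10^{-3}$ and $\theta_0=\gamma/\sqrt m$. Let $\Theta$ consist of the numbers $\pm\theta_0(1+\gamma)^l$, $l\ge0$, up to the first of magnitude at least $2\Gamma$. Then $|\Theta|\le C\Lambda$. For $\theta\in\Theta$, define

$$\alpha_\theta=\min(|\theta|,1),\qquad\xi_i^\theta(a)=\mathbf 1\{\tilde a_i/(\theta\pi_i)>1\},$$

$$\Delta_\theta(a,a')=\sum_i|\tilde a_i-\tilde a_i'|\,|\xi_i^\theta(a)-\xi_i^\theta(a')|.$$

We claim that

$$\sum_{\theta\in\Theta}\alpha_\theta\Delta_\theta(a,a')\ge1/24\qquad(a\ne a').\tag{A.4}$$

Consider one coordinate, and put $s=\tilde a_i/\pi_i$ and $s'=\tilde a_i'/\pi_i$. By symmetry, assume $s\ge|s'|$. If $s\le\theta_0$, then $g(s-s')\le4\theta_0^2$. Otherwise, let $\theta$ be the largest grid point strictly below $s$.

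- If $s'>\theta$, then $s-s'\le\gamma s$, so $g(s-s')\le\gamma g(s)$.
- If $s'\le\theta$, then the two indicators at $\theta$ differ and $|s-s'|\le4\theta$. Hence $g(s-s')\le4\alpha_\theta|s-s'|$.

Multiplying by $\pi_i$ and summing gives $1/3\le4\gamma^2+160\gamma+4\sum_\theta\alpha_\theta\Delta_\theta$. This proves (A.4).

Let $r_i^\theta=\tilde a_i\mathbf 1\{|\tilde a_i|>\alpha_\theta\pi_i\}$. Apply Lemma 9 with three features for each pair $(\theta,i)$:

$$\alpha_\theta^2\pi_i\xi_i^\theta,\qquad\alpha_\theta(r_i^\theta)_+,\qquad\alpha_\theta(r_i^\theta)_-.$$

Give each the reference value $\pi_i/m$. Both $\alpha_\theta^2\pi_i\xi_i^\theta$ and $\alpha_\theta|r_i^\theta|$ are at most $\pi_ig(\tilde a_i/\pi_i)$. We may therefore take $B=160|\Theta|$ and $R=2\Gamma m$. Set

$$\beta=\frac{k}{2B(1+\log R)}\ge\frac{ck}{\Lambda^2}.\tag{A.5}$$

This value does not depend on $\pi$.

The resulting distribution has atoms at most $|P|^{-1/2}\le2^{-1/2}$. Two independent draws $a,a'$ therefore differ with probability at least $1/4$. By (A.4), some $\theta$ satisfies $\alpha_\theta\mathbb E\Delta_\theta\ge1/(96|\Theta|)$. Clipping is monotone and $1$-Lipschitz, so

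$$\Delta_\theta(a,a')\le\operatorname{sgn}(\theta)\,\langle a-a',\ \xi^\theta(a)-\xi^\theta(a')\rangle.$$

Fix this $\theta$ and drop it from the notation. Write $a=v+r+e$, where $v=\tilde a-r$ and $e=a-\tilde a$. If $\theta<0$, negate $a,v,r,e$ and keep $\xi$. Let bars denote means, and put $\sigma=1/(192|\Theta|)\ge c/\Lambda$.

We have constructed a *witness for $\pi$*. It consists of a number $\alpha\in[\theta_0,1]$ and a random pair $(a,\xi)\in2K\times\{0,1\}^n$ with these properties:

- **(W1)** $\alpha\,\mathbb E\langle a-\bar a,\xi-\bar\xi\rangle\ge\sigma$.
- **(W2)** $\alpha^2\sum_i\pi_i\bar\xi_i\le80$.
- **(W3)** Always, $|v_i|\le\alpha\pi_i$, $\ \sum_iv_i^2/\pi_i\le80$ and $\|e\|_1\le5\delta$.
- **(W4)** If $|y_i|\le\beta\alpha^2\pi_i$ for all $i$, then $\log\mathbb E\,e^{\langle y,\xi-\bar\xi\rangle}\le\sum_i\bar\xi_iy_i^2/(\beta\alpha^2\pi_i)$.
- **(W5)** If $\|y\|_\infty\le\beta\alpha$, then $\log\mathbb E\,e^{\langle y,r-\bar r\rangle}\le80\|y\|_\infty^2/(\beta\alpha^2)$.

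The last two follow from Lemma 9. Take $t=y_i/(\beta\alpha^2\pi_i)$ on the indicator features for (W4), and $t=\pm y_i/(\beta\alpha)$ on the other two features for (W5). Set all remaining entries of $t$ to zero.

**Step 2: witnesses that are spread evenly.** The set $\Pi$ is compact and lies in the positive orthant. Cover it by finitely many open sets $\{\pi:\pi^W/2<\pi<2\pi^W\}$ with $\pi^W\in\Pi$. Let $(\chi_W)$ be a continuous partition of unity subordinate to this cover. Choose a witness for each $\pi^W$, and define

$$z_i(\pi)=\frac1{80}\sum_W\chi_W(\pi)\,\alpha_W^2\,\pi_i^W\,\bar\xi_i^W.$$

By (W2), $\|z(\pi)\|_1\le1$. The continuous map

$$\pi\mapsto\frac m2\Big(w+z(\pi)+(1-\|z(\pi)\|_1)\,w\Big)$$

therefore sends $\Pi$ into itself. By Brouwer's theorem it has a fixed point, which we call $\pi$ from now on.

At this point $\pi_i\ge mz_i(\pi)/2$. Also $\pi_i^W\ge\pi_i/2$ whenever $\chi_W(\pi)>0$. Hence

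$$\sum_W\chi_W(\pi)\,\alpha_W^2\,\bar\xi_i^W\le320/m\qquad\text{for every }i.$$

Some value $\alpha$ of $\alpha_W$ has total weight at least $1/|\Theta|$. Draw $W$ from $\chi(\pi)$ conditioned on that value, and then draw $(a,\xi)$ from the witness $W$. Given $W$, properties (W1)–(W5) hold with weights within a factor two of $\pi$. Moreover,

$$\mathbb E\,\xi_i\le C\Lambda/(m\alpha^2)\qquad\text{for every }i.\tag{A.6}$$

**Step 3: many witnesses in one API.** Take $M=\lceil m\alpha^2\rceil$ independent copies $(W^j,a^j,\xi^j)$, and write $\mathbf W=(W^1,\dots,W^M)$. Bars now denote means given $\mathbf W$. Put

$$S=\sum_j\xi^j,\qquad\lambda=\sum_j\bar\xi^j.$$

Since $m\alpha^2\ge\gamma^2$, (A.6) gives $\mathbb ES_i=\mathbb E\lambda_i\le C\Lambda$. Each of $S_i$ and $\lambda_i$ is a sum of independent variables in $[0,1]$. By Chernoff's bound there is $Q\le C\Lambda$ such that, even conditionally on any one copy,

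$$\Pr\big(\max(S_i,\lambda_i)>Q\big)\le e^{-10\Lambda}.\tag{A.7}$$

Define

$$F_i=\mathbf 1\{\lambda_i\le Q\}(S_i-\lambda_i),\qquad F_i^\circ=\mathbf 1\{\lambda_i\le Q\}\big(\min(S_i,Q)-\lambda_i\big).$$

Then $F^\circ/Q$ lies in the cube. Fix an optimal cover of the reports at radius $u=\delta/\alpha\ge\delta$, and let $Z$ index the first ball that contains $AF^\circ/Q$. By (3.1), $Z$ has entropy at most $\kappa\alpha^2$.

The copies are independent given $\mathbf W$, so their conditional mutual informations with $Z$ sum to at most this entropy. Some copy $j$ therefore satisfies

$$\iota:=I(a^j,\xi^j;Z\mid\mathbf W)\le\kappa\alpha^2/M\le\kappa/m.\tag{A.8}$$

Fix that copy and omit its superscript. We bound $\alpha\mathbb E\langle a-\bar a,F^\circ\rangle$ from below and from above.

*Lower bound.* Conditional independence and (W1) give $\alpha\mathbb E\langle a-\bar a,S-\lambda\rangle\ge\sigma$. The coordinates $F_i^\circ$ and $S_i-\lambda_i$ differ only on the event in (A.7), and then by at most $M\le2e^{2\Lambda}$. By (A.3), $\|a-\bar a\|_1\le8e^{\Lambda/2}$. Thus

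$$\alpha\,\mathbb E\langle a-\bar a,F^\circ\rangle\ge\sigma-e^{-\Lambda}.\tag{A.9}$$

*Upper bound.* Let $\hat F=\mathbb E[F^\circ\mid Z,\mathbf W]$. Then $\|\hat F\|_\infty\le Q$ and $\|A(F^\circ-\hat F)\|\le2Qu$. Using $a-\bar a\in4K$ and (W3),

$$\alpha\langle a-\bar a,F^\circ-\hat F\rangle\le8Q\delta,\qquad\alpha\langle e-\bar e,\hat F\rangle\le10Q\delta.\tag{A.10}$$

It remains to bound the correlations of $r$ and $v$ with $\hat F$. Put $\tau=c_0/\Lambda^3$. For small $c_0$, we have $\tau\le\min(1/8,1/Q)$.

For $r$, apply (A.2) given $\mathbf W$, with $\Phi=\alpha\beta\tau\langle r-\bar r,\hat F\rangle$. In the decoupled term, fix $Z'$ and apply (W5). This gives

$$\alpha\,\mathbb E\langle r-\bar r,\hat F\rangle\le\frac{\iota}{\beta\tau}+80\tau Q^2.\tag{A.11}$$

For $v$, we use the concentration of $F$. By (W3),

$$|v_i-\bar v_i|\le4\alpha\pi_i,\qquad\sum_i(v_i-\bar v_i)^2/\pi_i\le C.$$

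Replacing $\hat F$ by $\mathbb E[F\mid Z,\mathbf W]$ changes $\alpha\mathbb E\langle v-\bar v,\hat F\rangle$ by at most

$$4\sum_i\pi_i\,\mathbb E|F_i-F_i^\circ|\le4mMe^{-10\Lambda}\le e^{-\Lambda}.$$

Fix $\mathbf W$ and any possible value of $v$. Define the deterministic vector $y_i=\alpha\beta\tau(v_i-\bar v_i)\mathbf 1\{\lambda_i\le Q\}$. It satisfies $|y_i|\le\beta\alpha^2\pi_i/2$, so (W4) applies to every copy. By Jensen's inequality and independence,

$$\log\mathbb E\big[e^{\langle y,\mathbb E[F\mid Z,\mathbf W]\rangle}\,\big|\,\mathbf W\big]\le\log\mathbb E\big[e^{\langle y,F\rangle}\,\big|\,\mathbf W\big]\le\sum_i\frac{2\lambda_iy_i^2}{\beta\alpha^2\pi_i}\le C\beta\tau^2Q.$$

Now apply (A.2) given $\mathbf W$, with $\Phi=\alpha\beta\tau\langle v-\bar v,\mathbb E[F\mid Z,\mathbf W]\rangle$. We obtain

$$\alpha\,\mathbb E\langle v-\bar v,\hat F\rangle\le\frac{\iota}{\beta\tau}+C\tau Q+e^{-\Lambda}.\tag{A.12}$$

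*Conclusion.* Combine (A.9)–(A.12), and substitute $Q\le C\Lambda$, $\delta=c_0/\Lambda^2$ and $\tau=c_0/\Lambda^3$. The result is

$$\sigma\le2e^{-\Lambda}+\frac{Cc_0}{\Lambda}+\frac{2\iota}{\beta\tau}.$$

Recall that $\sigma\ge c/\Lambda$. For $c_0$ small and $\Lambda_0$ large, the first two terms total at most $\sigma/2$. By (A.8),

$$\beta\le\frac{4\iota}{\sigma\tau}\le\frac{C\Lambda^4\kappa}{c_0m}.$$

With (A.5), this gives $k<C_1\Lambda^6\kappa/m$ for a universal $C_1$ that does not depend on $\Lambda_0$. ∎

### A.4 Proof of Theorem 3

The lower bound is Lemma 1. We prove the upper bound.

**The nets.** Put $k_j=C_1\Lambda^6\kappa2^{-j}$, where we may assume $C_1\ge1$. Let $J$ be the first index with $k_J<\log2$. For large $\Lambda_0$ we have $2^J\le e^{2\Lambda}$, so Lemma 2 applies for all $j\le J$.

If some $a\in K$ had $|a|_{\pi^J}>2$, then $0$ and a suitable multiple of $a$ would form a two-point set satisfying (3.2). This is impossible, so $P_J=\{0\}$ is a $2$-net.

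For $j<J$, consider the part of $K$ within distance $4t$ of a point $a_0\in K$, where $t\ge1$. Take a maximal subset with pairwise distances greater than $2t$. The map $a\mapsto(a-a_0)/t$ sends it to a set satisfying (3.2). This part of $K$ is therefore covered by at most $e^{k_j}$ balls of radius $2t$ centered in $K$.

By (A.3) and $|a|_\pi\le\|a\|_1$, at most $C\Lambda$ such halvings reach radius $2$. This proves (3.3). We can ensure $h_j\ge1$ because $k_j\ge(\log2)/2$ for all $j\le J$.

**The cost.** CASA makes $\lceil\sum_{j=1}^Jh_j2^j\rceil\le C\Lambda^8\kappa$ calls.

**The error.** Each link $a_{j-1}-a_j$ has $|\cdot|_{\pi^j}$-norm at most $2$. By (A.1), its retained part $v=v^j(a)$ satisfies

$$\|a_{j-1}-a_j-v\|_1\le80,\qquad|v_i|\le\pi_i^j,\qquad\sum_iv_i^2/\pi_i^j\le80.$$

The estimate $\hat S(v)$ has mean $\langle v,\mu\rangle$. Since $p\ge h_j\pi^j$, the independent summands of $h_j\hat S(v)$ lie in $[-1,1]$, and their second moments sum to at most $80h_j$. Using $e^x\le1+x+x^2$ on $[-1,1]$,

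$$\mathbb E\exp\big(\pm h_j(\hat S(v)-\langle v,\mu\rangle)\big)\le e^{80h_j}.$$

There are at most $|P_{j-1}|\le e^{2h_j}$ links at level $j$. Their expected maximum error is thus at most $(\log2+82h_j)/h_j\le83$. Adding the bias of $80$ per level,

$$\mathbb E\max_{a\in P_0}|T(a)-\langle a,\mu\rangle|\le163J.$$

Since $\sum_i\pi_i^0=1$, Cauchy–Schwarz gives $\|a\|_1\le|a|_{\pi^0}$. Hence $P_0$ is also a $2$-net of $K$ in $\ell_1$. By the choice of $\hat\mu$,

$$\mathbb E\|A(\hat\mu-\mu)\|\le326J+4\le C\Lambda.$$

Undoing the rescaling multiplies this by $\varepsilon/\delta=\varepsilon\Lambda^2/c_0$. Finally, $\Lambda\le C\log(2+\kappa)$. ∎

### A.5 Proofs of Theorem 4 and the Corollaries

**Theorem 4.** For the upper bound, read a minimizing set $S$ and run CASA on the other coordinates. Exact answers are a special case of sampled answers.

For the lower bound, take an $N$-call algorithm with error $\varepsilon'=\varepsilon/96$, and run it on a uniform sign vector $\omega$. Given its random seed and transcript, the unqueried signs remain uniform. By symmetry and the triangle inequality, the conditional error is at least

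$$b(S):=\mathbb E\|A(\omega\mathbf 1_{S^c})\|,$$

where $S$ is the queried set. Hence some fixed $S$ has $|S|\le N$ and $b(S)\le\varepsilon'$.

Now consider the sampled model on $S^c$, with $\pm1$ answers of mean $\mu$. Simulate the algorithm, answering $1$ on $S$ and reusing the first answer whenever a call is repeated. This is distributed as a run on $\mathbf 1_S+f$, where $f$ has independent sign entries of mean $\mu$ on $S^c$.

Let $f'$ be an independent copy of $f$. The entries of $f-f'$ are independent, symmetric and bounded by $2$, so convexity gives

$$\mathbb E\|A(f-\mu)\|\le\mathbb E\|A(f-f')\|\le2b(S).$$

Subtracting $A\mathbf 1_S$ from the output therefore estimates $A\mu$ with error at most $3\varepsilon'=\varepsilon/32$. Lemma 1 gives $\kappa_{-S}(\varepsilon)\le2N$, and so $\kappa^{\rm ex}\le3N$. ∎

**Corollary 5.** By the lower bounds, the relevant score at precision $96\varepsilon$ is at most $3N$. Apply the upper bounds at that precision. ∎

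**Corollary 6.** For (a), the table equals a known constant plus $\frac12\sum_{l<L}f^l\otimes(e_l-e_L)$, where $f_i^l=2\mu_{il}-1$. Estimate the $L-1$ terms separately and add the results. For the lower bound, restrict the API to labels $l$ and $L$.

For the lower bound in (b), use means $2^{-l-1}(1+\eta f_i)$ on level $l$ and zero elsewhere. A call to level $l$ has divergence at most $2^{-l}\eta^2$ from $\mathrm{Bernoulli}(2^{-l-1})$, and other calls carry no information. The proof of Lemma 1 gives $N\ge2^l\kappa_l/2$.

For the upper bound in (b), run CASA on each level with $2^lN$ draws in place of $N$, keeping $p$ and the formula for $\hat S$. Then $\hat S(v)$ has mean $\langle v,2^l\mu\rangle$. The moment bounds in Section A.4 are unchanged because $2^l\mathbb EY^2\le1$. Double the resulting estimates of the level reports and add them. ∎

### A.6 Proof of Theorem 7

**The report.** Let $b$ be a power of two in $[k^6,2k^6)$, and put $G=b^k$ and $D=G^4$. Take a complete $b$-ary tree of depth $k$ and ignore its root. Index the rows $\chi_v$ of a $G\times G$ Hadamard matrix by the leaves $v$.

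Each node $t$ at depth $j$ holds $D/b^j$ groups of $G$ examples, so each level holds $D$ groups. Let $\mu_{t,g}\in[-1,1]^G$ be the scores in group $g$ of node $t$. The report lists

$$z_{t,g,v}=\langle\chi_v,\mu_{t,g}\rangle/G$$

for all nodes $t$ on the path to $v$. Its norm is

$$\|z\|=\max_v\sum_{t\text{ on the path to }v}\operatorname{avg}_g|z_{t,g,v}|.$$

Put $N=3D/k$, so that $\log N\asymp k\log k$.

**Non-adaptive algorithms.** Choose a uniform leaf $v$. On its path, let $\mu_{t,g}=\omega_{t,g}\chi_v$ with independent uniform signs $\omega_{t,g}$. Set all other scores to $1$.

A design with at most $k^2N/6=kD/2$ calls leaves at least half of all groups untouched, and it is independent of $v$. Each untouched coefficient $z_{t,g,v}$ on the path has expected absolute error at least $1$. Averaging over $v$, the error is at least the sum over levels of the untouched fraction. This sum is at least $k/2$.

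**A two-round algorithm.** Write $c_t(v)=\operatorname{avg}_g|z_{t,g,v}|$. In the first round, read $q=\lceil Ck^2\log G\rceil$ random groups in full at every node, and form the empirical averages $\hat c_t(v)$. For large $k$, this costs at most $2qG^2\le D/k$ calls. By Hoeffding's inequality, all these averages are accurate to $1/k$ with probability at least $1-1/k$.

Call $v$ *heavy at $t$* if $\hat c_t(v)\ge2/k$. Parseval's identity and Jensen's inequality give $\sum_v\hat c_t(v)^2\le1$. Each node therefore has at most $k^2$ heavy leaves.

Select a node if it lies on the path to a leaf that is heavy at one of the node's strict ancestors. At most $2k^2b^{j-1}$ nodes are selected at depth $j$.

In the second round, query $k^2$ independent uniform examples from each group of each selected node. This costs at most $2k^5D/b\le2D/k$ calls. Estimate the coefficients of these groups by sample averages, and all other coefficients by zero.

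Each sampled coefficient has mean absolute error at most $1/k$. Each node has at least $G^3\ge q$ groups, which are sampled independently. By Hoeffding's inequality, with probability at least $1-1/k$, every selected node contributes at most $2/k$ to every path.

Suppose both good events hold, and fix a leaf $v$. The highest node at which $v$ is heavy, if there is one, contributes at most $1$. Every other node on the path is either selected or has $c_t(v)\le3/k$. The error is therefore at most $4$.

The good events fail with probability at most $2/k$, and the error never exceeds $2k$. The expected error is at most $8$. ∎
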